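# Message Passing Makes Mean-field Graph Convolutional Networks Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for graph neural networks in the mean-field regime leave open whether a predictor that generalizes can be computed. For ordinary one-hidden-layer networks, known lower bounds suggest that it cannot. We show that one round of message passing reverses the answer. Consider large connected graphs of bounded degree with $N$ nodes, Gaussian node features of dimension $d$, and a variance-preserving graph filter. Every one-hidden-layer graph convolutional network with bounded weights and GELU, erf or sine activation can be learned to excess risk $\varepsilon$ in time $\mathrm{poly}(N,d,1/\varepsilon)$, from $Nd\cdot\mathrm{poly}(1/\varepsilon)$ graphs carrying one real label each. The width may be infinite, the output weights may have both signs, and no non-degeneracy is assumed. The result extends to imbalanced classification of large graphs. In the statistical query model, we prove that the factor $Nd$ is optimal up to logarithms, and that no polynomial algorithm exists once the edges are removed.

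## 1. Introduction

Graph neural networks (GNNs) are often trained with more parameters than samples. The mean-field regime models this by replacing the hidden layer with a probability measure over neurons. In this regime, Aminian et al. (2024) studied one-hidden-layer graph convolutional networks (GCNs) and message passing GNNs (MPGNNs). They showed that the KL-regularized empirical risk minimizer at inverse temperature $\alpha$ has expected generalization error $O(\alpha/n)$ on $n$ graph samples.

To learn, one must also find a predictor with small risk. Fitting a target in dimension $d$ generally requires $\alpha$ to grow with $d$, and the general convergence guarantees for mean-field training deteriorate exponentially in $\alpha$ (Nitanda et al., 2022; Chizat, 2022). The difficulty is not specific to that algorithm. Ordinary one-hidden-layer networks obey superpolynomial lower bounds even for Gaussian inputs (Goel et al., 2020; Diakonikolas et al., 2020), and Kiani et al. (2024) extended such bounds to GNNs for correlation-based learners. A graph-level label pools $N$ dependent evaluations of an ordinary network, so one would expect the graph problem to be at least as hard.

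We show that for GCNs it is easier. Our contributions are the following.

- We give a polynomial-time algorithm for GCNs of arbitrary width with GELU, erf or sine activation (Theorem 4.8 and Corollary 4.10). For every Lipschitz activation, the exponents of $N$ and $d$ are independent of the accuracy.
- We identify the mechanism. Correlating the *squared* label with the features of two nodes at *distance three* gives a positive semidefinite matrix in which Hermite components of all higher degrees appear (Proposition 4.6).
- We extend the algorithm to classification of large graphs with a nonzero offset (Theorem 4.12).
- We prove statistical query lower bounds. Efficient learning needs $\tilde\Omega(Nd)$ graphs, although $O(d)$ suffice statistically. It is impossible without edges, for MPGNNs, and for classification with zero offset (Theorems 4.13 and 4.14).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Norms and means of functions on Euclidean space refer to the standard Gaussian measure. The Hermite projections of $f$ are $f_{=k}$, $f_{\le k}$ and $f_{>k}$. Unless stated otherwise, $C,c>0$ are absolute constants that may change from line to line.

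## 2. Our Model

### 2.1 Preliminaries

**Graph samples and graph filters.** An input $X=(F,A)$ consists of a simple undirected graph $A$ on $[N]$ and a feature matrix $F$ with rows $x_1,\dots,x_N\in\mathbb R^d$. The ball of radius $r$ around node $u$ is $B_r(u)$. A known graph filter $G=G(A)\in\mathbb R^{N\times N}$ gives
$$z_j=\sum_u G_{ju}x_u,\qquad \rho=GG^\top .$$

**Hermite tensors.** With a fresh standard Gaussian vector $x'$, put
$$\hat H_k(x)=\frac{\mathrm{Re}\,(x+\mathrm ix')^{\otimes k}}{\sqrt{k!}},\qquad H_k(x)=\mathbb E_{x'}\hat H_k(x).$$
Every centered $g\in L^2$ has the expansion $g=\sum_{k\ge1}\langle T_k,H_k\rangle$, where $T_k=\mathbb E[gH_k]$ is symmetric. We write $T_k^{(l)}$ for $T_k$ flattened into a $d^l\times d^{k-l}$ matrix.

**Statistical queries.** A statistical query (SQ) learner submits functions $\varphi(X,Y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ models $n$ samples by returning $p=\mathbb E\varphi$ up to an error $\max\{1/n,\sqrt{p(1-p)/n}\}$ (Feldman et al., 2017). The learner must succeed with probability $2/3$ for every target and every valid oracle.

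### 2.2 Problem Formulation

**Mean-field GCN.** A neuron has parameters $\omega=(a,w,b)$ with $|a|\le1$, $\|w\|\le1$ and $b\in\mathbb R$. Let $g_\omega$ be the function $z\mapsto a\,\sigma(\langle w,z\rangle+b)$ minus its Gaussian mean. For a probability measure $m$ over neurons, define
$$g_m=\int g_\omega\,m(\mathrm d\omega),\qquad S_g(X)=\frac1{\sqrt N}\sum_{j=1}^N g(z_j),\qquad \Psi(m,X)=S_{g_m}(X).$$
Up to a known factor and an additive constant, $\Psi$ is the sum readout, and also the mean readout. The factor $N^{-1/2}$ keeps its variance of order one.

**Labels and risks.** An arbitrary unknown measure $m^*$ generates the labels in one of two ways.

- *Regression.* Here $Y=\Psi(m^*,X)+\zeta$, where $\zeta$ is centered, independent of $X$, and satisfies $\|\zeta\|_p\le\sqrt p$ for all $p\geq1$. This includes $\zeta=0$ and $\zeta\sim\mathcal N(0,1)$. The excess risk of $f$ is $\mathcal E(f)=\mathbb E(f(X)-\Psi(m^*,X))^2$, and $\mathcal E(m)$ stands for $\mathcal E(\Psi(m,\cdot))$.
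- *Classification.* Here $Y\in\{-1,1\}$ follows the logistic model $\mathbb E[Y|X]=\tanh(\Psi(m^*,X)+\tau)$ with a known offset $\tau$. The excess risk is the misclassification probability minus the Bayes error.

**Degree of an activation.** Let $K_\sigma(\varepsilon)$ be the least $K\ge1$ such that $\|\sigma(s\,\cdot+b)_{>K}\|_2^2\le\varepsilon$ for all $|s|\le1$ and $b\in\mathbb R$. Polynomial regression of this degree costs $d^{O(K)}$.

## 3. Related Works

**Generalization and learning of GNNs.** Garg et al. (2020), Liao et al. (2021) and Aminian et al. (2024) bound the generalization error without bounding the training time. Du et al. (2019) treat the kernel regime. Zhang et al. (2020), Li et al. (2021) and Awasthi et al. (2021) analyze gradient-type methods for finite teacher networks. The lower bounds of Kiani et al. (2024) for Gaussian features concern queries that are linear in the label, so they do not apply to our regression algorithm.

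**Ordinary one-hidden-layer networks.** When $\|x\|\|w\|=O(1)$, kernel methods are efficient at fixed accuracy (Goel et al., 2017). In our regime $\|x\|\approx\sqrt d$, and the corresponding guarantee is $d^{O(K)}$ (Vempala & Wilmes, 2019). Diakonikolas & Kane (2024) reduce this to $2^{O(K)}$ times a polynomial for *positive* output weights. We take the recursive compression of tensors from their work and from Liu & Li (2022). They obtain the required positive semidefinite matrices from the positivity of the weights. We obtain them from the graph.

**Correlated inputs.** Labeled pairs of correlated inputs can replace membership queries. This idea goes back to Bshouty et al. (2005), and Cornacchia et al. (2026) use it for gradient methods. Diakonikolas et al. (2024) use queries to find the relevant subspace of a Gaussian target. Our samples are independent, and no node-level label is observed.

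**Lower bounds.** We use the hidden-direction method of Diakonikolas et al. (2017), in the single-index form of Damian et al. (2024), who also explain the role of label transformations. Defilippis et al. (2026) study related gaps in single-index and separable models.

## 4. Efficient Learning of Over-Parameterized GCNs

Our results use the following assumptions.

**Assumption 4.1 (Node features).** The $x_u$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $A$.

**Assumption 4.2 (Graph filter).** The rows of $G$ have unit norm. For some $D\ge2$, we have $G_{ju}\ge D^{-1/2}$ if $u\in B_1(j)$, and $G_{ju}=0$ otherwise.

**Assumption 4.3 (Activation).** The function $\sigma$ is $1$-Lipschitz.

**Assumption 4.4 (Graph distribution).** Let $\kappa_A$ be the fraction of nodes that have another node at distance exactly three. Then $\mathbb E\kappa_A\ge\kappa>0$.

**Assumptions Discussion.** Assumption 4.2 implies $|B_r(u)|\le D^r$. It holds on every graph of maximum degree at most $D-1$ for the variance-preserving filter (Schneckenreiter et al., 2024),
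$$G_{ju}=|B_1(j)|^{-1/2}\,\mathbf 1\{u\in B_1(j)\}.\tag{1}$$
On regular graphs, it also covers the four filters of Aminian et al. (2024) after rescaling.

Assumption 4.4 holds with $\kappa=1$ for connected graphs with $N>D^2$. A single pair at distance three in each graph gives $\kappa\ge2/N$, which still yields polynomial time. The law of $A$ is otherwise arbitrary.

In regression, larger output weights are handled by rescaling the labels, and any constant bound on $\|w\|$ can be absorbed into $\sigma$. An unknown additive constant can be removed by subtracting a held-out label, since the proof of Theorem 4.8 does not use $\mathbb E\zeta=0$.

Proofs for Sections 4.1–4.3 are in App. B, and those for Section 4.4 are in App. C.

### 4.1 Statistical Benchmark via KL Regularization

For a subspace $V\subseteq\mathbb R^d$, let $\pi_V$ be the product prior with $a$ uniform, $w$ uniform on the unit ball of $V$, and $b\sim\mathcal N(0,1)$. The Gibbs measure $m^\alpha$ minimizes the empirical square loss plus $\mathrm{KL}(m\|\pi_V)/\alpha$. A standard change of measure gives the following bound.

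**Proposition 4.5.** *Let Assumptions 4.1–4.3 hold, $\alpha\le cn/D$ and $0<\delta<1$. For every $m$ whose weights $w$ lie in $V$,*
$$\mathbb E\,\mathcal E(m^\alpha)\le2\mathcal E(m)+50D\delta^2+\frac{(\dim V+2)\log(1/\delta)+\mathbb E_mb^2}{\alpha}+\frac{CD^2\alpha}{n}.$$

Take $V=\mathbb R^d$ and $m=m^*$. For bounded biases, $O(D^2d\log(D/\varepsilon)/\varepsilon^2)$ graphs then suffice, whatever the value of $N$. This choice has $\alpha\gtrsim d$ and comes with no efficient algorithm.

### 4.2 Polynomial-Time Learning via the Squared Label

We first state two propositions. Write $g=g_{m^*}$ and $S=S_g$, and let $T_k$ be the Hermite tensors of $g$. Choose greedily a maximal family $\mathcal M(A)$ of disjoint pairs of nodes at distance three. Define the $d^l\times d^l$ matrix
$$W_l=\sum_{(u,v)\in\mathcal M(A)}H_l(x_u)H_l(x_v)^\top,$$
and define $\hat W_l$ in the same way from $\hat H_l$.

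**Proposition 4.6 (Distance-three identity).** *Under Assumptions 4.1–4.3, for every $l\ge1$,*
$$\mathbb E[S^2W_l\mid A]=\sum_{k\ge l}c_{k,l}(A)\,T_k^{(l)}T_k^{(l)\top},\qquad \kappa_AD^{-k-3}\le c_{k,l}(A)\le D^2 .$$

For $l=1$, a single $d\times d$ matrix thus detects the directions used at every degree $k$, at a cost $D^{-k}$ that does not involve $d$. The terms with $k>l$ are present because neighboring aggregated features are correlated.

The algorithm builds small subspaces $V_l\subseteq(\mathbb R^d)^{\otimes l}$, one order at a time. Its parameters are a degree $K$, a threshold $\eta$, a batch size $n_0$ and a label statistic $\tilde Y$. In regression, $\tilde Y=\min\{Y^2,Q\}$ for a truncation level $Q$.

**Algorithm 1.**

1. For $l=1,\dots,K$, do the following.
   - Let $P_l$ be the orthogonal projection onto $V_{l-1}\otimes V_1$, with $P_1=I_d$.
   - Let $\hat M_l$ be the symmetric part of the average of $\tilde YP_l\hat W_lP_l$ over a fresh batch.
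   - Let $V_l$ be the span of the eigenvectors of $\hat M_l$ with eigenvalue above $2\eta$, and let $\Pi_l$ project onto $V_l$. Abort if $\dim V_l>D^2/\eta$.
2. On a fresh batch, let $\hat T_k$ be the average of $\sqrt N\,Y\,\Pi_k\hat H_k(z_1)/\sum_j\rho_{1j}^k$, for $k\le K$.
3. Draw standard Gaussian vectors $x'_1,\dots,x'_{n_0}$ and return $\hat f=S_{\hat g}$, where
$$\hat g(z)=\frac1{n_0}\sum_{i=1}^{n_0}\sum_{k=1}^K\frac{\mathrm{Re}\,\langle\hat T_k,(z+\mathrm ix_i')^{\otimes k}\rangle}{\sqrt{k!}} .$$

**Proposition 4.7 (The subspaces capture the target).** *Let $M_l=\sum_{k\ge l}c_{k,l}T_k^{(l)}T_k^{(l)\top}$, where $0\le c_{k,l}\le D^2$ for all $k$ and $c_{k,l}\ge c_*>0$ for $k\le K$. If $\|\hat M_l-P_lM_lP_l\|_{\rm op}\le\eta$, then $\dim V_l\le D^2/\eta$. If this holds for every $l\le K$, then*
$$\|T_k-\Pi_kT_k\|^2\le2k\sqrt{3\eta/c_*}\qquad(k\le K).$$

Combining the two propositions gives our main result.

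**Theorem 4.8 (Learning mean-field GCNs).** *Let Assumptions 4.1–4.4 hold and $0<\varepsilon<1$. Put*
$$K=K_\sigma\Big(\frac{\varepsilon}{12D}\Big),\qquad L=\Big(\frac{D^K}{\kappa\varepsilon}\Big)^{C}.$$
*For every $m^*$ in the regression model, Algorithm 1 uses at most $NdL$ graphs and $\mathrm{poly}(N,d,L)$ arithmetic operations. With probability at least $0.9$, it returns $\hat f$ with $\mathcal E(\hat f)\le\varepsilon$.*

Call $\sigma$ *Gaussian-smoothed* if it is the convolution of a Lipschitz function with a Gaussian density.

**Lemma 4.9 (Degrees of activations).** *We always have $K_\sigma(\varepsilon)\le\lceil1/\varepsilon\rceil$. For $\tanh$, $K_\sigma(\varepsilon)=O(\log^2(1/\varepsilon))$. For Gaussian-smoothed $\sigma$, including multiples of GELU, erf and sine, $K_\sigma(\varepsilon)=O_\sigma(\log(1/\varepsilon))$.*

**Corollary 4.10 (Polynomial time).** *Fix $D$ and a Gaussian-smoothed $\sigma$, and let Assumptions 4.1–4.3 hold. On connected graphs with $N>D^2$, every mean-field GCN is learnable to excess risk $\varepsilon$ from $Nd\cdot\mathrm{poly}(1/\varepsilon)$ graphs in time $\mathrm{poly}(N,d,1/\varepsilon)$.*

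For fixed $D$ and $\kappa$, we get $L=\exp(O(\log^2(1/\varepsilon)))$ for $\tanh$ and $L=\exp(O(1/\varepsilon))$ for ReLU.

The output $\hat f$ has the filter and readout of the target, with a polynomial node function. The first subspace also supplies a prior for the estimator of Aminian et al. (2024) under which the temperature no longer depends on $d$.

**Corollary 4.11 (Learned prior).** *In the setting of Theorem 4.8, with probability at least $0.9$, the subspace $V_1$ has the following property. The Gibbs measure with prior $\pi_{V_1}$, trained on fresh graphs, achieves $\mathbb E\,\mathcal E(m^\alpha)\le\varepsilon$ with $\alpha$ and sample size at most $L(1+\mathbb E_{m^*}b^2)$.*

### 4.3 Graph Classification

Squaring a binary label gives no information. On large graphs, the curvature of the link function plays the role of the square.

**Theorem 4.12 (Classification).** *Let Assumptions 4.1–4.4 hold and $\tau\ne0$. There is $\beta=\beta(\tau,D)\in(0,1]$ such that the following holds for $0<\varepsilon<1$. Put*
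$$K=K_\sigma\Big(\frac{\beta^2\varepsilon^2}{48D}\Big),\qquad L=\Big(\frac{D^K}{\beta\kappa\varepsilon}\Big)^C,$$
*and suppose $N\ge L$. Run Algorithm 1 with $\tilde Y=-\mathrm{sign}(\tau)Y$, and choose a threshold for $\hat f$ by empirical risk minimization. This uses at most $NdL$ graphs and $\mathrm{poly}(N,d,L)$ operations, and gives excess risk at most $\varepsilon$ with probability at least $0.9$.*

### 4.4 Lower Bounds

In this subsection Assumptions 4.1 and 4.3 hold, $\sigma$ is not affine, and the regression noise is $\mathcal N(0,1)$. The graph is fixed and known.

**Theorem 4.13 (The factor $Nd$).** *For every $\nu\ge1$ there are $\varepsilon,c,d_0>0$, depending only on $(\sigma,D,\nu)$, such that the following holds. Let $d\ge d_0$ and $N\le d^\nu$, and let the filter satisfy Assumption 4.2. If $n\le cNd/\log^2d$, every SQ learner that reaches $\mathcal E\le\varepsilon$ with $\mathrm{VSTAT}(n)$ makes at least $d^{(\log d)/5}$ queries.*

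An MPGNN unit adds a linear function of the node's own feature $x_j$ to the aggregated message before applying $\sigma$. As above, we allow a bias.

**Theorem 4.14 (Three hard problems).** *Let $\nu\ge1$ and $d\ge d_0(\sigma,D,\nu)$, with $N$ arbitrary. In each problem below, reaching excess risk $1/d$ with $\mathrm{VSTAT}(d^\nu)$ takes at least $e^{\sqrt d/5}$ queries:*

1. *regression with a GCN on the graph without edges;*
2. *regression with an MPGNN on any graph;*
3. *classification with a GCN and $\tau=0$, with filter (1), on any graph of maximum degree at most $D-1$.*

**Remark 4.15 (GCN and MPGNN).** Algorithm 1 uses the data only through averages with bounded second moments. After truncation, Corollary 4.10 therefore also holds for SQ learners with polynomial resources. GCNs and MPGNNs obey generalization bounds of the same form in Aminian et al. (2024), yet in this setting only the former are polynomially SQ learnable.

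### 4.5 Comparison to Previous Works

Table 1 lists the closest guarantees. To our knowledge, Corollary 4.10 is the first polynomial-time guarantee for GCNs with standard Gaussian features that allows arbitrary width and signs without a non-degeneracy condition.

**Table 1.** Guarantees for one hidden layer. Here $h$ is the width, $K$ is the Hermite degree needed for accuracy $\varepsilon$, and $D,\kappa$ are fixed.

| Approach | Model | Restriction | Time |
|---|---|---|---|
| KL regularization (Aminian et al., 2024) | GCN, MPGNN | bounded units | no bound |
| Tensor initialization (Zhang et al., 2020) | GCN, node labels | finite, well-conditioned weights | depends on conditioning |
| Implicit moments (Diakonikolas & Kane, 2024) | no graph | positive output weights | $\mathrm{poly}(d,h,1/\varepsilon)\,2^{O(K)}$ |
| Polynomial regression | GCN, graph labels | bounded weights | $\mathrm{poly}(N,1/\varepsilon)\,d^{O(K)}$ |
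| **Theorem 4.8** | GCN, graph labels | bounded weights | $\mathrm{poly}(N,d,1/\varepsilon)\,2^{O(K)}$ |

## 5. Conclusions and Future Work

One round of aggregation replaces the cost $d^{O(K)}$ of learning a wide network by $D^{O(K)}$. For Gaussian-smoothed activations this gives polynomial time, which SQ learners cannot achieve without edges. The readout has a different effect: it costs nothing statistically, but costs efficient SQ learners a factor of about $N$ in samples.

Our analysis requires Gaussian features, bounded degrees and filter rows of equal norm. In particular, it does not cover the symmetric normalized filter on irregular graphs. The algorithm is spectral, and we do not prove that gradient descent matches it. These extensions, and the case of several rounds of message passing, remain open.

## Appendix A. Preliminaries

We use the following standard facts (O'Donnell, 2014, Ch. 11; Boucheron et al., 2013).

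**(F1)** We have $\|\langle T,H_k\rangle\|_2\le\|T\|$. If $z,z'$ are standard Gaussian vectors with cross-covariance $qI$ and $T$ is symmetric, then $\mathbb E[\langle T,H_k(z)\rangle H_l(z')]=\mathbf 1_{k=l}\,q^kT$.

**(F2)** For a polynomial $f$, $\mathbb E[fH_l]=\mathbb E\nabla^lf/\sqrt{l!}$. For symmetric $T$,
$$\nabla^l\langle T,H_k\rangle=\sqrt{k!/(k-l)!}\;T^{(l)}H_{k-l}.$$
For $f$ in the Gaussian Sobolev space, $k\|f_{=k}\|_2^2=\sum_u\|(\partial_uf)_{=k-1}\|_2^2$.

**(F3)** For $p\ge2$, a polynomial of degree $k$ satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$. A centered $\delta$-Lipschitz function satisfies $\|f\|_2\le\delta$ and $\|f\|_p\le C\delta\sqrt p$.

**(F4)** By Wick's formula, $\mathbb E|\langle T,(x+\mathrm ix')^{\otimes k}\rangle|^2=2^kk!\,\|\mathrm{Sym}\,T\|^2$. Hence $\|\langle T,\hat H_k\rangle\|_2^2\le2^k\|T\|^2$.

**(F5)** (Bernstein.) Suppose $\mathbb E|Z|^p\le\frac{p!}2vB^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-t}$, the average of $n$ independent copies is within $\sqrt{2vt/n}+Bt/n$ of $\mathbb EZ$.

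**Lemma A.1 (Readout).** *Fix $A$ and let Assumptions 4.1 and 4.2 hold. For centered $g$,*
$$\|g\|_2^2\le\|S_g\|_2^2\le D\|g\|_2^2.$$
*If $g$ is also $\delta$-Lipschitz and $J\subseteq[N]$, then $\|N^{-1/2}\sum_{j\in J}g(z_j)\|_p\le C\delta\sqrt{pD|J|/N}$.*

*Proof.* By Cauchy–Schwarz, $\|G\xi\|^2\le\sum_j\sum_{u\in B_1(j)}\xi_u^2\le D\|\xi\|^2$. By (F1),
$$\|S_g\|_2^2=\sum_k\|T_k\|^2\,\frac1N\sum_{j,j'}\rho_{jj'}^k .$$
Since $0\le\rho_{jj'}\le\rho_{jj}=1$, the last factor lies between $1$ and $\|G^\top\mathbf 1\|^2/N\le D$. The partial sum is a centered $\delta\sqrt{D|J|/N}$-Lipschitz function of $F$, so (F3) applies. ∎

In particular, $\|Y\|_p\le C\sqrt{Dp}$ in both label models.

**Lemma A.2 (Tensors of a network).** *The function $g_m$ is $1$-Lipschitz. Its tensors satisfy $\sum_k\|T_k\|^2\le1$, $\|T_k^{(l)}\|_*\le1$, and $\sum_{k>K_\sigma(\varepsilon)}\|T_k\|^2\le\varepsilon$.*

*Proof.* A single neuron is $1$-Lipschitz, and its $k$-th tensor is a multiple of $w^{\otimes k}$ of norm at most one. Its flattenings therefore have rank at most one, and all the claims hold for it. They pass to mixtures by the triangle inequality. ∎

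## Appendix B. Proofs and Details of Sections 4.1–4.3

### B.1 KL regularization

*Proof of Proposition 4.5.* Let $\mathrm R$ and $\mathrm R_n$ be the true and empirical square risks, and let $\mathbb E_n$ denote the sample average. Put $r_\omega=S_{g_\omega}(X)-Y$ and $\Gamma(\omega,\omega')=(\mathbb E-\mathbb E_n)[r_\omega r_{\omega'}]$. The Donsker–Varadhan inequality gives, for all $m'$,
$$\mathrm R(m')-\mathrm R_n(m')=\int\Gamma\,\mathrm d(m'\otimes m')\le\frac{\mathrm{KL}(m'\|\pi_V)}\alpha+\frac1{2\alpha}\log\int e^{2\alpha\Gamma}\,\mathrm d(\pi_V\otimes\pi_V).$$
By Lemma A.1, $\|r_\omega r_{\omega'}\|_p\le CDp$. Hence $\mathbb Ee^{2\alpha\Gamma}\le e^{CD^2\alpha^2/n}$ for $\alpha\le cn/D$. Take $m'=m^\alpha$, and use its optimality and Jensen's inequality. For every fixed $\tilde m$,
$$\mathbb E\,\mathcal E(m^\alpha)\le\mathcal E(\tilde m)+\mathrm{KL}(\tilde m\|\pi_V)/\alpha+CD^2\alpha/n .$$

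Let $\tilde m$ be the law of $((1-\delta)a+\delta a',\,(1-\delta)w+\delta w',\,b+\delta b')$ for independent $\omega\sim m$ and $\omega'\sim\pi_V$. By convexity of KL,
$$\mathrm{KL}(\tilde m\|\pi_V)\le(\dim V+2)\log(1/\delta)+\mathbb E_mb^2/2.$$
Also $\|g_\omega-g_{\tilde\omega}\|_2\le|a-\tilde a|+\|w-\tilde w\|+|b-\tilde b|$, so $\|g_m-g_{\tilde m}\|_2\le5\delta$. Lemma A.1 gives $\mathcal E(\tilde m)\le2\mathcal E(m)+50D\delta^2$. ∎

### B.2 The identity and the subspaces

*Proof of Proposition 4.6.* Fix $A$ and $(u,v)\in\mathcal M$. The variable $g(z_j)$ involves $x_u$ only if $j\in B_1(u)$, and the sets $B_1(u)$ and $B_1(v)$ are disjoint. Since $\mathbb EH_l=0$, any term that misses $x_u$ or $x_v$ is orthogonal to $H_l(x_u)H_l(x_v)^\top$. Thus
$$\mathbb E[S^2H_l(x_u)H_l(x_v)^\top]=\frac2N\sum_{j\in B_1(u)}\sum_{j'\in B_1(v)}\mathbb E[g(z_j)g(z_{j'})H_l(x_u)H_l(x_v)^\top].\tag{2}$$

In each summand, $z_j$ misses $x_v$ and $z_{j'}$ misses $x_u$. For polynomial $g$, (F2) and (F1) show that the summand equals
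$$\frac{(G_{ju}G_{j'v})^l}{l!}\,\mathbb E[\nabla^lg(z_j)\nabla^lg(z_{j'})^\top]=\sum_{k\ge l}\binom kl(G_{ju}G_{j'v})^l\rho_{jj'}^{k-l}\;T_k^{(l)}T_k^{(l)\top}.\tag{3}$$

Exchange coordinates $u$ and $v$ in row $j'$ of $G$, and take the inner product with row $j$. Since $G_{jv}=G_{j'u}=0$, this gives $G_{ju}G_{j'v}+\rho_{jj'}\le1$. By the binomial theorem, every coefficient in (3) lies in $[0,1]$.

The right side of (3) is therefore continuous in $g\in L^2$. So is the summand in (2): apply Cauchy–Schwarz to $g(z_j)H_l(x_v)$ and $g(z_{j'})H_l(x_u)$, each a product of independent factors. The two thus agree for all $g\in L^2$. There are at most $N/2$ pairs, with at most $D^2$ summands each, so $c_{k,l}(A)\le D^2$.

For the lower bound, take a shortest path $u,j,j',v$. Then $G_{ju}G_{j'v}\ge1/D$ and $\rho_{jj'}\ge G_{jj}G_{j'j}\ge1/D$. Hence $c_{k,l}(A)\ge2|\mathcal M|D^{-k}/N$. By maximality, each node counted by $\kappa_A$ is within distance three of a node covered by $\mathcal M$. Therefore $\kappa_AN\le2|\mathcal M|D^3$. ∎

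*Proof of Proposition 4.7.* The quadratic form of $M_l$ exceeds $\eta$ on unit vectors of $V_l$. Thus $\eta\dim V_l\le\mathrm{tr}\,M_l\le D^2$ by Lemma A.2.

Put $\Delta=\sqrt{3\eta/c_*}$ and fix $l\le k\le K$. On unit vectors in the range of the projection $P_l-\Pi_l$, the quadratic form of $M_l$ is at most $3\eta$. Since $M_l\succeq c_*T_k^{(l)}T_k^{(l)\top}$, we obtain $\|(P_l-\Pi_l)T_k^{(l)}\|_{\rm op}\le\Delta$. The inequality $\|B\|_F^2\le\|B\|_{\rm op}\|B\|_*$ and Lemma A.2 now give
$$\|(P_l-\Pi_l)T_k^{(l)}\|_F^2\le\Delta.\tag{4}$$

Let $e_l=\|(I-\Pi_l)T_k^{(l)}\|_F^2$, so that $e_1\le\Delta$. For $l\ge2$,
$$I-P_l\preceq(I-\Pi_{l-1})\otimes I+I\otimes(I-\Pi_1).$$
By the symmetry of $T_k$ and (4), $e_l\le e_{l-1}+e_1+\Delta$. Hence $e_k\le2k\Delta$. ∎

### B.3 Regression

*Proof of Theorem 4.8.* Set
$$\varepsilon'=\frac\varepsilon{12D},\quad c_*=\kappa D^{-K-3},\quad\Delta=\frac{\varepsilon'}{2K^2},\quad\eta=\frac{c_*\Delta^2}3,\quad r=\frac{D^2}\eta,\quad Q=\frac{CD^2\sqrt N}\eta .$$
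Take $n_0=\lceil Nd(D^K/(\kappa\varepsilon))^{C'}\rceil$ for a large absolute constant $C'$. Let $M_l=\mathbb E[S^2W_l]$. By Proposition 4.6, it has the form required in Proposition 4.7. The argument leading to (2) gives $\mathbb EW_l=\mathbb E[SW_l]=0$, so $M_l=\mathbb E[Y^2W_l]$.

*Truncation.* Let $e,e'$ be unit tensors. Given $A$, the summands of $e^\top W_le'$ are centered and independent, and the same holds for $\hat W_l$. By (F1) and (F4),
$$\|e^\top W_le'\|_2^2\le N,\qquad\|e^\top\hat W_le'\|_2^2\le4^lN.\tag{5}$$
Since $0\le Y^2-\tilde Y\le Y^4/Q$, we have
$$\|\mathbb E[\tilde YW_l]-M_l\|_{\rm op}\le CD^2\sqrt N/Q\le\eta/2.\tag{6}$$
Moreover $\mathbb E[\tilde Y\hat W_l]=\mathbb E[\tilde YW_l]$, $|\tilde Y|\le Q$ and $\|\tilde Y\|_4\le CD$.

*Step 1, $l=1$.* Here $\hat W_1=W_1$. For a unit vector $e$, let $Z=\tilde Ye^\top W_1e$. By (5) and (F3),
$$\mathbb E|Z|^p\le Q^{p-2}\|\tilde Y\|_4^2(2p\sqrt N)^p\le\tfrac{p!}2\,(CD^2N)(CQ\sqrt N)^{p-2}.$$
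Apply (F5) with $t=Cd$ over a $1/4$-net of the sphere with at most $9^d$ points. With probability at least $0.99$,
$$\|\hat M_1-\mathbb E\hat M_1\|_{\rm op}\le CD\sqrt{\frac{Nd}{n_0}}+\frac{CD^2Nd}{\eta n_0}\le\frac\eta2 .$$

*Step 1, $l\ge2$.* Condition on the earlier batches and suppose that they succeeded. The range of $P_l$ then has dimension at most $r^2$. Given $A$, each entry of $P_l\hat W_lP_l$ in an orthonormal basis of this range is a Gaussian polynomial of degree at most $2l$. By (5) and (F3), its product with $\tilde Y$ has second moment at most $CD^236^KN$. Hence
$$\mathbb E\|\hat M_l-\mathbb E\hat M_l\|_F^2\le Cr^4D^236^KN/n_0 .$$
By Markov's inequality, the error exceeds $\eta/2$ with probability at most $0.01/K$.

Together with (6), this verifies the hypothesis of Proposition 4.7 for all $l\le K$, with probability at least $0.98$. On that event,
$$\sum_{k\le K}\|T_k-\Pi_kT_k\|^2\le2K^2\Delta=\varepsilon'.$$

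*Step 2.* By (F1), $\mathbb E[\sqrt NYH_k(z_1)\mid A]=\sum_j\rho_{1j}^kT_k$. Thus $\mathbb E\hat T_k=\Pi_kT_k$. Since $\sum_j\rho_{1j}^k\ge1$, each of the at most $r$ coordinates being averaged has second moment at most $CND6^K$, by (F3) and (F4). Markov's inequality gives $\sum_k\|\hat T_k-\Pi_kT_k\|^2\le\varepsilon'$ with probability at least $0.99$.

Let $g^\circ=\sum_{k\le K}\langle\hat T_k,H_k\rangle$. The two errors just bounded are orthogonal, and the tail of $g$ contributes at most $\varepsilon'$. Therefore $\|g^\circ-g\|_2^2\le3\varepsilon'$, and Lemma A.1 gives $\mathcal E(S_{g^\circ})\le\varepsilon/4$.

*Step 3.* The function $\hat g$ is an average of $n_0$ independent unbiased estimates of $g^\circ$. By the triangle inequality and (F4),
$$\mathbb E\|S_{\hat g}-S_{g^\circ}\|_2^2\le N\,\mathbb E\|\hat g-g^\circ\|_2^2\le CNK2^K/n_0 .$$
With probability at least $0.99$ this squared error is at most $\varepsilon/4$, and then $\mathcal E(\hat f)\le\varepsilon$. The total failure probability is at most $0.04$.

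*Cost.* The algorithm uses $(K+1)n_0\le NdL$ graphs. Store an orthonormal basis of $V_1$ as a matrix $U_1$ with $d$ rows. For $l\ge2$, store one of $V_l$ in the product basis of $V_{l-1}\otimes V_1$, as a matrix $U_l$ of size at most $r^2\times r$. For $y\in\mathbb C^d$, the coordinates $p_l$ of $\Pi_ly^{\otimes l}$ satisfy
$$p_1=U_1^\top y,\qquad p_l=U_l^\top(p_{l-1}\otimes p_1).$$
The coordinates of $P_ly^{\otimes l}$ are $p_{l-1}\otimes p_1$. Every step, and every evaluation of $\hat f$, therefore takes $\mathrm{poly}(N,d,L)$ operations. ∎

*Proof of Lemma 4.9.* Let $f=\sigma(s\,\cdot+b)$ with $|s|\le1$. By (F2), $\sum_kk\|f_{=k}\|_2^2\le1$, which gives the first claim.

Next suppose $\sigma=\sigma_0*\mathcal N(0,v)$. Then $f$ is the image of $\sigma_0(\sqrt{s^2+v}\,\cdot+b)$ under the Gaussian noise operator with correlation $s/\sqrt{s^2+v}$. Hence
$$\|f_{>K}\|_2^2\le\mathrm{Lip}(\sigma_0)^2(1+v)^{-K}.$$
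Sine and erf are Gaussian convolutions of rescaled copies of themselves. GELU equals $\mathrm{ReLU}*\mathcal N(0,1)$ minus the standard normal density, and both terms have the required form with $v=1/2$.

Finally, $\tanh'(t)=\int\cos(\lambda t)p(\lambda)\,\mathrm d\lambda$ with $|p(\lambda)|\le Ce^{-|\lambda|}$. The squared Hermite coefficients of $e^{\mathrm i\lambda t}$ form the Poisson law of mean $\lambda^2$. Splitting the integral at $\lambda^2=K/2$ gives
$$\|f_{>K}\|_2\le\|(f')_{>K-1}\|_2\le\int|p(\lambda)|\,\mathbb P(\mathrm{Poi}(\lambda^2)\ge K)^{1/2}\,\mathrm d\lambda\le Ce^{-c\sqrt K}.\qquad∎$$

Corollary 4.10 follows from Theorem 4.8 and Lemma 4.9 with $\kappa=1$.

*Proof of Corollary 4.11.* Let $m$ be the law of $(a,\Pi_1w,b+\|w-\Pi_1w\|t)$, where $\omega\sim m^*$ and $t\sim\mathcal N(0,1)$ are independent. Then $g_m=\mathbb E[g\mid\Pi_1z]$, which has tensors $\Pi_1^{\otimes k}T_k$. By (4) with $l=1$, $\|T_k-\Pi_1^{\otimes k}T_k\|^2\le k\Delta$ for $k\le K$. Thus $\mathcal E(m)\le D(K^2\Delta+\varepsilon')=\varepsilon/8$. Also $\mathbb E_mb^2\le\mathbb E_{m^*}b^2+1$. Apply Proposition 4.5 with $\dim V_1\le r$ and $\delta^2=\varepsilon/(200D)$. ∎

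### B.4 Classification

*Proof of Theorem 4.12.* Let $\psi(s)=\tanh(s+\tau)$. Its first three derivatives are bounded.

*The average curvature has a fixed sign.* The function $\tanh''$ is odd and is negative on $(0,\infty)$. Pairing opposite arguments shows that $-\mathrm{sign}(\tau)\mathbb E\psi''(t)>0$ for $t\sim\mathcal N(0,v)$ and every $v\ge0$. Also $\mathbb E\psi'(t)>0$. Let $4\beta$ be the minimum of these two quantities over $v\in[0,D]$.

We use the following normal approximation (Ross, 2011, Sec. 3.2). Let $Z_1,\dots,Z_N$ be centered, with a dependency graph whose closed neighborhoods have size at most $D'$. If $\sum_jZ_j$ has variance $v>0$, its Wasserstein-1 distance to $\mathcal N(0,v)$ is at most
$$C\frac{D'^2}{v}\sum_j\mathbb E|Z_j|^3+C\frac{D'^{3/2}}{\sqrt v}\Big(\sum_j\mathbb EZ_j^4\Big)^{1/2}.$$
Given $A$, this applies to $S$ with $D'=D^2$ and $v\le D$, and yields $CD^4/(v\sqrt N)$. The distance is also at most $2\sqrt v$, so it is at most $CD^{4/3}N^{-1/6}$. For $N\ge L$ we conclude that
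$$b_A:=-\tfrac12\mathrm{sign}(\tau)\,\mathbb E[\psi''(S)\mid A]\in[\beta,1],\qquad\beta_1:=\mathbb E\psi'(S)\in[\beta,1].$$

*Step 1.* Fix $A$ and $(u,v)\in\mathcal M$. Let $S_u$ and $S_v$ be the parts of $S$ coming from $B_1(u)$ and $B_1(v)$. Let $S_0$ be the part from outside $B_3(u)\cup B_3(v)$, and put $U=S-S_0$. By Lemma A.1, the $L^6$ norms of $U$, $S_u$ and $S_v$ are at most $CD^2/\sqrt N$. Expand
$$\psi(S)=\psi(S_0)+\psi'(S_0)U+\tfrac12\psi''(S_0)U^2+O(|U|^3).$$
Apart from the remainder, the only term involving both $x_u$ and $x_v$ is $\psi''(S_0)S_uS_v$. Moreover, $S_0$ is independent of $(S_u,S_v,x_u,x_v)$, and $|\mathbb E\psi''(S_0)-\mathbb E\psi''(S)|\le C\|U\|_1$. Conditionally on $A$, it follows that
$$\mathbb E[YH_l(x_u)H_l(x_v)^\top]=\mathbb E\psi''(S)\;\mathbb E[S_uS_vH_l(x_u)H_l(x_v)^\top]+O(D^6N^{-3/2})$$
in operator norm. Sum over $\mathcal M$ and use (2). With $M_l=\mathbb E[b_AS^2W_l]$,
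$$\|\mathbb E[\tilde YW_l]-M_l\|_{\rm op}\le CD^6/\sqrt N .$$
By Proposition 4.6, $M_l$ has the form required in Proposition 4.7, with $c_*=\beta\kappa D^{-K-3}$.

*Step 2.* Now let $S_0$ be the part of $S$ from outside $B_4(1)$, put $U=S-S_0$, and expand $\psi$ to first order. Apart from the remainder, only nodes in $B_2(1)$ contribute to the correlation with $H_k(z_1)$. Their aggregated features are independent of $S_0$. Since $\|U\|_4^2\le CD^5/N$, we obtain
$$\|\mathbb E\hat T_k-\beta_1\Pi_kT_k\|\le CD^5/\sqrt N .$$

*Conclusion.* Use the parameters of App. B.3 with the new $c_*$ and with accuracy $(\beta\varepsilon/2)^2$. For $N\ge L$, the bias in Step 1 is at most $\eta/2$, and the squared biases in Step 2 sum to at most $\varepsilon'/4$. The sampling bounds are unchanged, because $|Y|=|\tilde Y|=1$. Hence $\|\hat f-\beta_1S\|_2\le\beta\varepsilon/2$ with probability at least $0.96$.

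The classifier $\mathrm{sign}(\hat f+\beta_1\tau)$ then has excess risk at most $\mathbb E|\psi(\hat f/\beta_1)-\psi(S)|\le\varepsilon/2$. Thresholds have VC dimension one. Empirical risk minimization on $C/\varepsilon^2$ fresh graphs therefore loses at most a further $\varepsilon/2$, with probability at least $0.99$. ∎

## Appendix C. Proofs of Section 4.4

In this appendix, constants may depend on $(\sigma,D,\nu)$, but not on $N$ or $d$.

### C.1 Hidden directions

Let $\mathcal H$ be the linear span of the functions $t\mapsto\sigma(st+b)$ with $|s|\le1$ and $b\in\mathbb R$. It contains the constants. The next argument follows Leshno et al. (1993).

**Lemma C.1.** *The space $\mathcal H$ is dense in Gaussian $L^p$ for $1<p<\infty$.*

*Proof.* Suppose that $f$ in the dual space annihilates $\mathcal H$. It then annihilates $\tilde\sigma(st+b)$ for every mollification $\tilde\sigma$ of $\sigma$. Differentiating $j$ times at $s=0$ gives $\tilde\sigma^{(j)}(b)\,\mathbb E[t^jf]=0$. A non-affine Lipschitz function is not a polynomial, so $\tilde\sigma^{(j)}(b)\ne0$ for some $\tilde\sigma$ and $b$. Thus $f$ annihilates all polynomials, and $f=0$. ∎

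Let $h\in\mathcal H$ be centered, with coefficients of total absolute value at most one. For every unit vector $\theta$, the function $h(\langle\theta,\cdot\rangle)$ equals some $g_m$. The corresponding network is $S(F\theta)$, where
$$S(\xi)=N^{-1/2}\sum_jh((G\xi)_j),\qquad\xi\in\mathbb R^N .$$

Let $\mathbb P_\theta$ be the law of $(F,Y)$, and let $\mathbb P_0$ be the product of its marginals, which does not depend on $\theta$. Write $L_\theta=\mathrm d\mathbb P_\theta/\mathrm d\mathbb P_0=\ell(F\theta,Y)$, and define
$$\lambda_j=\mathbb E_Y\|\ell(\cdot,Y)_{=j}\|_2^2,\qquad\Lambda(q)=\sum_{j\ge1}\lambda_jq^j .$$
By (F1), $\mathbb E_0[(L_\theta-1)(L_{\theta'}-1)]=\Lambda(\langle\theta,\theta'\rangle)$.

Two random unit vectors satisfy $|\langle\theta,\theta'\rangle|>q$ with probability at most $2e^{-dq^2/2}$. Hence there is a set $\Theta$ of $\lfloor e^{dq^2/4}\rfloor$ unit vectors whose pairwise inner products are at most $q$ in absolute value. The following is the argument of Feldman et al. (2017).

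**Lemma C.2.** *Suppose $\Lambda(1)\le C_0$ and $n\Lambda(q)\le1/4$. Suppose also that each output is accurate for at most $C_0$ members of $\Theta$. Then a learner using $\mathrm{VSTAT}(n)$ needs at least $(2|\Theta|/3-C_0)/(4nC_0)$ queries.*

*Proof.* Answer each query $\varphi$ with $p_0=\mathbb E_0\varphi$ whenever this is valid. Let $B$ be the set of $\theta\in\Theta$ for which it is invalid. For $\theta\in B$, put $p=\mathbb E_\theta\varphi$. Then
$$\mathrm{Var}_0\,\varphi\le p_0(1-p_0)\le p(1-p)+|p-p_0|\le2n(p-p_0)^2 .$$
With suitable signs, Cauchy–Schwarz gives
$$\frac{|B|^2}{2n}\le\mathbb E_0\Big(\sum_{\theta\in B}\pm(L_\theta-1)\Big)^2\le|B|C_0+\frac{|B|^2}{4n}.$$
Thus $|B|\le4nC_0$. Fix the learner's internal randomness. With $t$ queries, it returns the same output for all but $4nC_0t$ members of $\Theta$. For uniform $\theta\in\Theta$, its success probability is therefore at most $(4nC_0t+C_0)/|\Theta|$. ∎

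In regression with $q\le1/2$, distinct members of $\Theta$ satisfy
$$\|S(F\theta)-S(F\theta')\|_2^2\ge2(1-q)\|S\|_2^2\ge\|h\|_2^2.$$
So if $\varepsilon<\|h\|_2^2/4$, each output is accurate for at most one of them.

To bound $\lambda_j$ in regression, let $\gamma$ be the standard normal density and $\mathrm{He}_p$ the monic Hermite polynomials. The conditional density of $Y$ is
$$\gamma(y)e^{yS-S^2/2}=\gamma(y)\sum_pS^p\,\mathrm{He}_p(y)/p!.$$
By Jensen's inequality, the marginal density is at least $\gamma(y)e^{-\|S\|_2^2/2}$. Orthogonality in $y$ gives, whenever $\mathbb Ee^{S^2}<\infty$,
$$\lambda_j\le e^{\|S\|_2^2/2}\sum_{p\ge1}\frac{\|(S^p)_{=j}\|_2^2}{p!}\quad(j\ge1),\qquad\Lambda(1)\le e^{\|S\|_2^2/2}\,\mathbb Ee^{S^2}.\tag{7}$$

### C.2 Proof of Theorem 4.13

Let $k=\lceil2\nu\rceil+3$. The space $\mathcal H$ is closed under reflection, so its even part is infinite-dimensional by Lemma C.1. Choose a nonzero even $h\in\mathcal H$ orthogonal to all polynomials of degree less than $k$. Scale it down so that it is admissible and so that every partial sum $S'$ of $S$ has $\mathbb Ee^{16S'^2}\le2$. By Lemma A.1, the scaling need not depend on $N$. Then $\Lambda(1)\le C$, and $\lambda_1=0$ by evenness.

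Fix a node $u$. The derivative
$$\partial_uS=N^{-1/2}\sum_{j\in B_1(u)}G_{ju}h'((G\xi)_j)$$
is bounded by $D/\sqrt N$. It depends only on coordinates in $B_2(u)$, and has no Hermite component of degree below $k-1$.

Let $S_0$ be the part of $S$ from outside $B_3(u)$. It depends only on coordinates outside $B_2(u)$, so $(S_0^{p-1}\partial_uS)_{\le k-2}=0$ for all $p\ge1$. With $t=(|S|+|S_0|)^2$, we obtain for $p\ge2$
$$\|(\partial_uS^p)_{\le k-2}\|_2^2\le p^2\|(S^{p-1}-S_0^{p-1})\partial_uS\|_2^2\le\frac{D^2}Np^2(p-1)^2\,\mathbb E[(S-S_0)^2t^{p-2}],$$
and the left side vanishes for $p=1$. Divide by $p!$ and sum over $p$. By Lemma A.1, the result is at most
$$\frac CN\,\mathbb E[(S-S_0)^2e^{2t}]\le\frac CN\|S-S_0\|_4^2\,\|e^{2t}\|_2\le\frac C{N^2}.$$

Summing over $u$ and using (F2) and (7) gives $\sum_{1\le j<k}\lambda_j\le C/N$. Hence
$$\Lambda(q)\le C(q^2/N+q^k).$$
For $q=\log d/\sqrt d$ and large $d$, this is at most $C\log^2d/(Nd)$. Apply Lemma C.2 with $\varepsilon=\|h\|_2^2/5$ and $|\Theta|=\lfloor d^{(\log d)/4}\rfloor$. ∎

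### C.3 Proof of Theorem 4.14

Let $k=\lceil4\nu\rceil$ and $a=q=d^{-1/4}$. We use $h=ah_*$ for a fixed nonzero centered $h_*\in\mathcal H$. By Lemma A.1, $\|S\|_2\ge ca$ and $\|S\|_p\le Ca\sqrt p$. In each case we show that
$$\Lambda(1)\le C,\qquad\sum_{1\le j\le k}\lambda_j\le Ca^{2k+2}.\tag{8}$$
Then $d^\nu\Lambda(q)\le1/4$ for large $d$. If each output is accurate for at most $C$ directions, Lemma C.2 with $|\Theta|=\lfloor e^{\sqrt d/4}\rfloor$ finishes the proof.

*Part 1.* We first construct a nonconstant $h_*\in\mathcal H$ with
$$\Gamma(h_*):=\big(\mathbb E[h_*^p\,\mathrm{He}_j]\big)_{1\le p,j\le k}=0 .$$
By Lyapunov's convexity theorem, $\mathbb R$ has a partition into sets $I_1,\dots,I_k$ of Gaussian measure $1/k$, on each of which $\mathrm{He}_1,\dots,\mathrm{He}_k$ integrate to zero. The function $h_0=\sum_ii\,\mathbf 1_{I_i}$ satisfies $\Gamma(h_0)=0$.

The map $\Gamma$ is smooth on $L^{2k}$, and its derivative at $h_0$ integrates against the functions $p\,h_0^{p-1}\mathrm{He}_j$. These are linearly independent. Indeed, a vanishing combination restricts on each $I_i$ to a polynomial that must be zero, and the Vandermonde matrix $(i^{p-1})$ is invertible. The derivative is therefore onto. By Lemma C.1, it is invertible on some $k^2$-dimensional subspace $\mathcal H_0\subset\mathcal H$.

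By the implicit function theorem, every $h_1$ close to $h_0$ has a small correction $e\in\mathcal H_0$ with $\Gamma(h_1+e)=0$. Choose $h_1\in\mathcal H$ close enough that $h_*=h_1+e$ is nonconstant. Centering $h_*$ preserves $\Gamma(h_*)=0$.

Without edges, $G=I$. Each Hermite coefficient of $S^p$ is then a sum of products over nodes. For $p\le k$ and degrees $1\le j\le k$, every such product has a zero factor. By (7),
$$\sum_{1\le j\le k}\lambda_j\le C\sum_{p>k}\frac{\mathbb ES^{2p}}{p!}\le Ca^{2k+2},$$
and $\Lambda(1)\le C$. This proves (8). Since $1/d<\|h\|_2^2/4$ for large $d$, each output is accurate for at most one direction.

*Part 2.* Set the weight on the aggregated message to zero. On any graph, this gives the problem of Part 1.

*Part 3.* For odd $p\le k$ and $0\le j\le k$, consider the functionals
$$h\mapsto\mathbb E\Big[\prod_{i=1}^ph\big((G\xi)_{v_i}\big)\prod_{i=1}^j\xi_{u_i}\Big],$$
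over all graphs of maximum degree at most $D-1$ and all choices of nodes. Each is determined by the covariance matrix of at most $2k$ Gaussian variables. For filter (1), the entries of this matrix lie in a finite set depending only on $D$. So there are only finitely many such functionals, and each is odd in $h$.

Apply the Borsuk–Ulam theorem on the unit sphere of a large finite-dimensional space of centered elements of $\mathcal H$. This gives a common zero $h_*\ne0$. Thus $(S^p)_{\le k}=0$ for all odd $p\le k$.

The Taylor polynomial of $\tanh$ is odd, so $\|(\tanh S)_{\le k}\|_2\le Ca^{k+1}$. Also $\|\tanh S-S\|_2\le Ca^3$, and hence $\mu=\mathbb E\tanh S$ satisfies $|\mu|\le Ca^3$. Since $\ell(\xi,y)=(1+y\tanh S)/(1+y\mu)$, we have
$$\lambda_j=\frac{\|(\tanh S)_{=j}\|_2^2}{1-\mu^2}.$$
This proves (8).

It remains to count the directions for which a classifier $f$ is accurate. Put $t_\theta=\tanh S(F\theta)$. The bounds on $\|S\|_2$ and $\|S\|_4$ give $\|S\|_1\ge ca$, and so $\mathbb E|t_\theta|\ge ca$ for large $d$. The excess risk of $f$ is $(\mathbb E|t_\theta|-\mathbb E[ft_\theta])/2$. If it is at most $1/d$ for every $\theta$ in a set $B\subseteq\Theta$, then
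$$c|B|^2a^2\le\Big\|\sum_{\theta\in B}t_\theta\Big\|_2^2\le C|B|a^2+C|B|^2(a^6+qa^2).$$
For large $d$ this forces $|B|\le C$. ∎
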